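# THE FILTRATION DISTANCE OVER LONG HORIZONS: STABILITY ESTIMATES AND LOWER BOUNDS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The filtration distance of Heitsch, Römisch, and Strugarek is a sum with one term for each intermediate stage. The necessity of this sum is studied for bounded linear multistage programs with relatively complete recourse and a uniform Slater point. If the technology matrices are nonrandom and have rank at most $k$, the sum can be replaced by a pathwise maximum. The Lipschitz constant then depends only on $k$, the Slater radius, and a bound on the total costs. Examples show that the sum is optimal for random technology matrices, for unbounded rank, and for stagewise $L_1$-norms. If only the state variables are compared and their distance is at most $\delta\ge T^{-1/2}$, the worst-case effect of the filtration on a $T$-stage program of the above type has the exact order $\min\{1,\sqrt{\delta\log T}\}$.

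**Key words.** stochastic programming, multistage, stability, filtration distance, long horizon, lower bounds

**AMS subject classification.** 90C15

## 1. Introduction.

Let $\xi=(\xi_1,\dots,\xi_T)$, $T\ge3$, be a finite-dimensional stochastic process on $(\Omega,\mathcal F,\mathbb P)$ with deterministic $\xi_1$, and put $\mathcal F_t=\sigma(\xi_1,\dots,\xi_t)$. We study the optimal value $v(\xi)$ of the program

$$
\min\left\{\mathbb E\sum_{t=1}^T\langle b_t(\xi_t),x_t\rangle\ \middle|\ \begin{array}{l}x_t\in X_t,\ x_t\ \mathcal F_t\text{-measurable}\quad(1\le t\le T),\\ A_{t,0}x_t+A_{t,1}(\xi_t)x_{t-1}=h_t(\xi_t)\quad(2\le t\le T)\end{array}\right\}.\tag{1.1}
$$

Here the $X_t\subseteq\mathbb R^{m_t}$ are polyhedra. The costs $b_t$, the right-hand sides $h_t$, and the technology matrices $A_{t,1}$ are affine functions of $\xi_t$.

Let $\tilde\xi$ be a nearby input with filtration $(\tilde{\mathcal F}_t)$. Under recourse and level-boundedness conditions, Heitsch, Römisch, and Strugarek [7] proved that $|v(\xi)-v(\tilde\xi)|\le L(\|\xi-\tilde\xi\|_r+D_{\rm f})$. For the bounded programs considered below, their *filtration distance* can be written as

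$$
D_{\rm f}=\inf\sum_{t=2}^{T-1}\Delta_t,\qquad \Delta_t=\max\{\|x_t-\mathbb E[x_t|\tilde{\mathcal F}_t]\|_q,\ \|\tilde x_t-\mathbb E[\tilde x_t|\mathcal F_t]\|_q\}.\tag{1.2}
$$

The infimum runs over solutions $x$ and $\tilde x$ of the two programs, and $q$ depends on which data are random. A three-stage example in [7] shows that a term of this kind is needed.

With three stages, however, the sum has a single term. The example therefore leaves open whether errors of information *accumulate* over time. They do so in the proof of [7], where the projected decisions are made feasible stage by stage and each correction is passed on to the next one. Accordingly, the constant $L$ obtained there contains products of Lipschitz moduli of polyhedral mappings.

Filtration distances were subsequently used for generating and reducing scenario trees [5, 6] and for risk-averse models [3]. Küchler [8] avoids them by assuming continuity of conditional distributions. The nested distance [10] compares the inputs alone, regardless of which information the solutions use. Its recent estimates in [11] are again weighted sums of stagewise errors.

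The closest results on the role of the horizon that we know come from control theory. Shin, Na, and Anitescu [14] prove horizon-independent perturbation bounds for linear-quadratic problems on a given tree, assuming exponential stabilizability and detectability. Goel and Hassibi [4] characterize, for a given system, the best ratio between the quadratic costs of a causal and a clairvoyant controller. We need such a comparison in the maximum norm, with a bound that holds without any decay rate.

The present paper treats bounded programs with relatively complete recourse and a uniform Slater point; the precise conditions are (B1)–(B3) below. Theorem 2.1 shows that errors of information do not accumulate if the technology matrices are nonrandom and of bounded rank. A pathwise maximum then replaces the sum, and no condition number of the matrices enters.

Theorem 3.1 marks the limits of this improvement. The sum is optimal if the technology matrices are random, if their rank is unbounded, or if the errors are measured stagewise in $L_1$.

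One may also try to compare only the *states* $A_{t+1,1}x_t$, since nothing else is passed to the next stage. For a fixed program this looks like a minor change, but uniformly in $T$ it destroys continuity. Theorems 2.1 and 3.2 determine the exact modulus for distances of at least $T^{-1/2}$. The lower bound is attained by a single storage with random prices.

## 2. Stability of models with many stages.

Each $\mathbb R^{m_t}$ carries an arbitrary norm $\|\cdot\|$, with closed unit ball $\mathbb B_t$ and dual norm $\|\cdot\|_*$. For a finite sequence $z$ of vectors in normed spaces we write $|z|=\max_t\|z_t\|$. Given $M>0$, $\kappa\in(0,1]$, and an integer $k\ge1$, we use the following conditions.

**(B1)** $X_t\subseteq\mathbb B_t$ for all $t$, and $\sum_t\|b_t(\xi_t)\|_*\le M$ almost surely.

**(B2)** Almost surely, for every $t\ge2$ and every $x_{t-1}\in X_{t-1}$, the $t$th equation in (1.1) has a solution $x_t\in X_t$.

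**(B3)** There is a feasible decision process $x^\circ$ with $x^\circ_t+\kappa\mathbb B_t\subseteq X_t$ almost surely for all $t$.

**(B4)** The matrices $A_{t,1}$ are nonrandom and have rank at most $k$.

Solutions exist by weak compactness in $L_2$. For a random variable $Y$ with values in $[0,\infty]$, let

$$\rho(Y)=\min\{\delta\ge0:\mathbb P(Y>\delta)\le\delta\}$$

be its Ky Fan distance from zero. It is bounded by each of $1$, $\|Y\|_\infty$, and $\|Y\|_q^{q/(q+1)}$. Under (B4) we measure perturbations of the data by

$$
D_b=\mathbb E\sum_{t=1}^T\|b_t(\xi_t)-b_t(\tilde\xi_t)\|_*\qquad\text{and}\qquad D_h=\rho(H),
$$

where, with $\inf\emptyset=\infty$,

$$
H=\inf\{|\zeta|:\ A_{t,0}\zeta_t+A_{t,1}\zeta_{t-1}=h_t(\tilde\xi_t)-h_t(\xi_t),\ 2\le t\le T\}.\tag{2.1}
$$

The filtrations are compared by

$$
D_{\max}=\inf\max\Big\{\rho\Big(\max_{1<t<T}\|x_t-\mathbb E[x_t|\tilde{\mathcal F}_t]\|\Big),\ \rho\Big(\max_{1<t<T}\|\tilde x_t-\mathbb E[\tilde x_t|\mathcal F_t]\|\Big)\Big\},
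$$

with the infimum taken over pairs of solutions. The *state distance* $D_{\rm st}$ is defined in the same way, with the norm at stage $t$ replaced by the seminorm

$$[w]_t=\operatorname{dist}(w,\ker A_{t+1,1}).$$

For $q=\infty$ we have $D_{\rm st}\le D_{\max}\le\inf\max_t\Delta_t\le D_{\rm f}$. Finally, let

$$\psi_T(\delta)=\sqrt{\delta\log(T/\delta)}\quad(0<\delta\le1),\qquad\psi_T(0)=0,$$

and note that $\psi_T(\delta)\ge\delta$.

**THEOREM 2.1.** *Suppose that* (B1)–(B4) *hold for both $\xi$ and $\tilde\xi$. Then*

$$|v(\xi)-v(\tilde\xi)|\le D_b+L\max\{D_h,D_{\max}\},\tag{2.2}$$

$$|v(\xi)-v(\tilde\xi)|\le D_b+L\,\psi_T(\max\{D_h,D_{\rm st}\}),\tag{2.3}$$

*where $L=C_kM\kappa^{-2}$ and $C_k=520\,k^2\,71^k(k!)^3$.*

The proof rests on a deterministic lemma. A *chain of width $k$ and length $n$* consists of

- normed spaces $S_0,\dots,S_n$ of dimension at most $k$,
- finite-dimensional normed spaces $V_1,\dots,V_n$,
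- linear maps $P_t:V_t\to S_{t-1}$ that map the closed unit ball onto the closed unit ball,
- linear maps $Q_t:V_t\to S_t$ of norm at most $1$.

For $z\in\prod_tV_t$ we set

$$(\partial z)_t=P_tz_t-Q_{t-1}z_{t-1}\quad(1\le t\le n),\qquad Q_0z_0:=0.$$

A map $R:\prod_tS_{t-1}\to\prod_tV_t$ is *causal* if $(Rr)_t$ depends only on $r_1,\dots,r_t$.

**LEMMA 2.2.** *For every chain of width $k$ there is a causal linear map $R$ with $\partial Rr=r$ for all $r$ and*

$$|R\partial d|\le c_k|d|\quad\text{for all }d,\qquad c_k:=71^k(k!)^3-1.$$

Thus residuals that admit a small correction in hindsight can be corrected as they occur, whatever the length of the chain.

We repeatedly use Auerbach's lemma [9]: a finite-dimensional normed space has a basis of unit vectors whose coordinate functionals have norm one. The proof combines phases with an induction on the dimension, a pattern also found in the work [2] on chasing nested convex bodies.

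*Proof.* For $k=0$ take $R=0$. Let $k\ge1$ and assume the assertion for width $k-1$, with $c=c_{k-1}$.

A *path* on the integer interval $(a,b]$ is a sequence $z_{a+1},\dots,z_b$ with $P_tz_t=Q_{t-1}z_{t-1}$ for $a+1<t\le b$. Its *start* is $P_{a+1}z_{a+1}$ and its *end* is $Q_bz_b$. By the assumptions on $P_t$ and $Q_t$,

$$\text{every }e\in S_a\text{ is the start of a path }z\text{ on }(a,b]\text{ with }|z|\le\|e\|.\tag{2.4}$$

We call $e\in S_a$ *damped* on $(a,b]$ if it is the start of a path on $(a,b]$ with $|z|\le3\|e\|$ whose end has norm at most $\|e\|/(2k)$. By (2.4), this property persists when $b$ is increased. The interval itself is called damped if every $e\in S_a$ is damped on it.

*Case 1: $(0,n]$ is not damped.* Choose a unit vector $e_0\in S_0$ that is not damped, and a path $u$ on $(0,n]$ with start $e_0$ and $|u|\le1$. The vectors $e_t=Q_tu_t$ are nonzero, since otherwise $e_0$ would be damped.

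Replace each $S_t$ by $S_t/\mathbb Re_t$ with the quotient norm, and keep the $V_t$. This gives a chain of width $k-1$. Given $r$, let $z'$ be the image of the class of $r$ under the map provided by the induction hypothesis. There are unique numbers $\alpha_t$, with $\alpha_0=0$, such that

$$r_t-(\partial z')_t=(\alpha_t-\alpha_{t-1})e_{t-1}.$$

The map $(Rr)_t=z'_t+\alpha_tu_t$ is linear and causal, and $\partial Rr=r$.

Let $r=\partial d$ with $|d|\le1$. Then $|z'-d|\le c+1$, and $w=Rr-d$ is a path with start $0$. Let $t$ maximize $|\alpha_t|$ and suppose that $|\alpha_t|\ge2k(c+1)$. The path $u-w/\alpha_t$ has start $e_0$ and components

$$(1-\alpha_s/\alpha_t)u_s-(z'_s-d_s)/\alpha_t.$$

All of them have norm at most $3$, and the component with $s=t$ has norm at most $1/(2k)$. Hence $e_0$ is damped on $(0,t]$, a contradiction. It follows that

$$|R\partial d|\le c+2k(c+1)\le3k(c+1).$$

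*Case 2: $n=1$, or $(0,n-1]$ is not damped.* Define $z_1,\dots,z_{n-1}$ by Case 1. Lifting an Auerbach basis gives a linear right inverse $J$ of $P_n$ with $\|J\|\le k$. Put $z_n=J(r_n+Q_{n-1}z_{n-1})$ and $Rr=z$. Since $\|(\partial d)_n\|\le2|d|$, we obtain

$$|R\partial d|\le c'|d|,\qquad c':=5k^2(c+1).$$

*General case.* Divide $(0,n]$ into consecutive blocks $I=(a,b]$. Here $b$ is the first index for which $(a,b]$ is damped, or $b=n$ if there is none. Case 2 applies to each block and yields a map $R_I$.

Next choose paths for the vectors of an Auerbach basis of $S_a$. We take paths as in the definition of damping if $I$ is not the last block, and paths as in (2.4) otherwise. By linear extension we obtain, for every $e\in S_a$, a path $K_Ie$ on $I$ with start $e$ and $|K_Ie|\le3k\|e\|$. Except in the last block, its end has norm at most $\|e\|/2$.

Define $z=Rr$ block by block through

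$$z|_I=R_I(r|_I)+K_I(Q_az_a).$$

This map is linear and causal, and $\partial z=r$.

Let $r=\partial d$ with $|d|\le1$, and let $u$ be a path on $I$ with start $Q_ad_a$ and $|u|\le1$. The operator $\partial$ of the chain restricted to $I$ maps $d|_I-u$ to $r|_I$. Therefore $|R_I(r|_I)|\le2c'$. For all blocks but the last this gives

$$\|Q_bz_b\|\le2c'+\tfrac12\|Q_az_a\|,$$

so that $\|Q_az_a\|\le4c'$ at the beginning of every block. Hence $|z|\le2c'+12kc'\le70k^3(c+1)\le c_k$. ∎

*Proof of Theorem 2.1.* Let $x$ be a solution for $\xi$, and put $e_t=x_t-\mathbb E[x_t|\tilde{\mathcal F}_t]$, so that $e_1=0$. Let $Y=\max_{t<T}\|e_t\|$ in the case of (2.2), and $Y=\max_{t<T}[e_t]_t$ in the case of (2.3). Take $\delta\in(0,1]$ with $\delta\ge\max\{D_h,\rho(Y)\}$, and write $\tilde b_t=b_t(\tilde\xi_t)$.

We construct a feasible $\tilde x$ for the input $\tilde\xi$ such that

$$\mathbb E\sum_t\langle\tilde b_t,\tilde x_t-x_t\rangle\tag{2.5}$$

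is at most $L\delta$ or $L\psi_T(\delta)$, respectively. Since $\mathbb E\sum_t\langle\tilde b_t,x_t\rangle\le v(\xi)+D_b$, the theorem then follows by symmetry and by passing to the infimum. Any feasible $\tilde x$ makes (2.5) at most $2M$, so we may assume $\delta<1/2$.

*Step 1: the chain.* For $w\in\mathbb R^{m_t}$ let

$$N_t(w)=\min\Big\{\max_{s\ge t}\|z_s\|:\ z_t=w,\ A_{s,0}z_s+A_{s,1}z_{s-1}=0\ (t<s\le T)\Big\}.$$

Fix an outcome at which (B2) and (B3) hold. If $\|w\|=1$, then $x_t^\circ+\kappa w$ lies in $X_t$ and can be continued feasibly up to stage $T$. Subtracting $x^\circ$ and dividing by $\kappa$ shows that $N_t$ is a norm with

$$\|w\|\le N_t(w)\le(2/\kappa)\|w\|.$$

Set $S_0=S_T=\{0\}$, $V_1=\mathbb R^{m_1}$, $P_1=0$, and $Q_T=0$. For $2\le t\le T$ set

$$S_{t-1}=\operatorname{range}A_{t,1},\quad V_t=\{w:A_{t,0}w\in S_{t-1}\},\quad P_t=A_{t,0},\quad Q_{t-1}=-A_{t,1}.$$

Since $N_{t-1}$ is finite, $P_t$ maps $V_t$ onto $S_{t-1}$. We equip $V_t$ with $N_t$, and $S_{t-1}$ with the quotient norm induced by $P_t$. Then $N_t(w)=\max\{\|w\|,\|Q_tw\|\}$ for all $w\in\mathbb R^{m_t}$. We have thus obtained a chain of width $k$, and

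$$\|Q_tw\|\le(2/\kappa)[w]_t\qquad(t<T).$$

Let $R$ and $c=c_k$ be given by Lemma 2.2.

*Step 2: the residuals.* The event $\Omega'=\{Y\le\delta,\ H\le\delta\}$ has probability at least $1-2\delta>0$. Let $\mathbb P'=\mathbb P(\cdot\,|\,\Omega')$, with expectation $\mathbb E'$. Relations in Steps 2–4 hold $\mathbb P'$-almost surely.

On $\Omega'$ choose a measurable minimizer $\zeta$ in (2.1); see [13, Chapter 14] for measurable selections. Define

$$y_t=\mathbb E'[x_t|\tilde{\mathcal F}_t]\in X_t,\qquad\bar\zeta_t=\mathbb E'[\zeta_t|\tilde{\mathcal F}_t],\qquad d=x+\zeta-y-\bar\zeta.$$

Then $\mathbb E'[d_t|\tilde{\mathcal F}_t]=0$. The process $x+\zeta$ satisfies the equations for $\tilde\xi$. Hence, for $t\ge2$,

$$r_t:=A_{t,0}d_t+A_{t,1}d_{t-1}=h_t(\tilde\xi_t)-A_{t,0}(y_t+\bar\zeta_t)-A_{t,1}(y_{t-1}+\bar\zeta_{t-1})$$

is $\tilde{\mathcal F}_t$-measurable. Conditioning on $\tilde{\mathcal F}_t$ gives

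$$r_t=-\mathbb E'[Q_{t-1}d_{t-1}|\tilde{\mathcal F}_t].$$

Consequently, $r_t\in S_{t-1}$, $d_t\in V_t$, and $\mathbb E'[r_t|\tilde{\mathcal F}_{t-1}]=0$. With $r_1=0$ we have $r=\partial d$.

Clearly $\|d_t\|\le4$. Since $x_t-y_t=e_t-\mathbb E'[e_t|\tilde{\mathcal F}_t]$, we also have $[d_t]_t\le4\delta$ for $t<T$. With $\gamma=8/\kappa$ it follows that, for all $t$,

$$N_t(d_t)\le\gamma,\qquad\|Q_td_t\|\le\gamma\delta,\qquad\|r_t\|\le\gamma\delta.\tag{2.6}$$

In the next two steps we find a number $\beta$ and an $(\tilde{\mathcal F}_t)$-adapted process $z$ such that

$$\partial z=r,\qquad\mathbb P'\big(\max_tN_t(z_t)>\beta\big)\le\delta.\tag{2.7}$$

*Step 3: the correction for (2.2).* In this case $\|d_t\|\le4\delta$, and so $N_t(d_t)\le\gamma\delta$, for $t<T$. By (2.6),

$$\|P_Td_T\|=\|r_T+Q_{T-1}d_{T-1}\|\le2\gamma\delta.$$

Hence $d_T$ can be replaced by a vector of norm at most $2\gamma\delta$ without changing $\partial d$. By Lemma 2.2, $z=Rr$ satisfies (2.7) with $\beta=2c\gamma\delta$.

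*Step 4: the correction for (2.3).* Fix a stage $j$ and a functional $f$ on $V_j$ of norm at most one. There are deterministic functionals $\lambda_t$ on $S_{t-1}$ with

$$f((Rr')_j)=\sum_t\lambda_t(r'_t)\quad\text{for every }r'.$$

Put $\lambda_{T+1}=0$ and $g_t=\lambda_tP_t-\lambda_{t+1}Q_t$. Then $\sum_tg_t(w_t)=f((R\partial w)_j)$ for all $w$, and Lemma 2.2 gives $\sum_t\|g_t\|\le c$. Moreover,

$$\|\lambda_t\|=\|\lambda_tP_t\|\le\|g_t\|+\|\lambda_{t+1}\|,$$

so $\|\lambda_t\|\le c$. Summation by parts yields

$$\sum_{a<t\le b}\lambda_t(r_t)=\sum_{a<t\le b}g_t(d_t)+\lambda_{b+1}(Q_bd_b)-\lambda_{a+1}(Q_ad_a).\tag{2.8}$$

Divide $\{1,\dots,T\}$ into consecutive groups, closing a group as soon as the sum of its $\|g_t\|$ reaches $c\delta$. The groups are deterministic, and there are at most $2/\delta$ of them.

Apply (2.8) and (2.6) to a group without its last index, and use $|\lambda_t(r_t)|\le c\gamma\delta$ for that index. This shows that the sum of the $\lambda_t(r_t)$ over each group has absolute value at most $4c\gamma\delta$. These group sums are martingale differences.

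By Azuma's inequality [1], a sum of $n$ martingale differences bounded by $B$ exceeds $s$ in absolute value with probability at most $2\exp(-s^2/(2nB^2))$. Therefore

$$\mathbb P'\big(|f((Rr)_j)|>s\big)\le2\exp\Big(-\frac{s^2}{64c^2\gamma^2\delta}\Big).\tag{2.9}$$

The space $V_t/(\ker P_t\cap\ker Q_t)$ has dimension at most $2k$. Lifting an Auerbach basis gives at most $2k$ vectors $w_{t,i}\in V_t$ and functionals $f_{t,i}$ on $V_t$, all of norm at most one, such that $w$ and $\sum_if_{t,i}(w)w_{t,i}$ always have the same images under $P_t$ and $Q_t$. Put

$$z_t=\sum_if_{t,i}((Rr)_t)\,w_{t,i}.$$

Then $z$ is adapted and $\partial z=r$. Apply (2.9) to the at most $2kT$ functionals $f_{t,i}$, with $s=8c\gamma\sqrt{\delta\log(4kT/\delta)}$. Outside an event of $\mathbb P'$-probability at most $\delta$ we get $\max_tN_t(z_t)\le2ks$. As $\log(4kT/\delta)\le4k\log(T/\delta)$, (2.7) holds with $\beta=32k^2c\gamma\psi_T(\delta)$.

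*Step 5: feasibility and costs.* We take a convex combination with the Slater point, as in Robinson's error bound [12]. Let $\eta=(\beta+\delta)/\kappa$. We claim that (2.5) can be made at most

$$2M\eta+6M\delta.\tag{2.10}$$

This is trivial for $\eta\ge1$. Otherwise let $x^\circ$ be the process in (B3) for the input $\tilde\xi$, and put

$$\hat x=(1-\eta)(y+\bar\zeta+z)+\eta x^\circ=(1-\eta)y+\eta\Big(x^\circ+\frac{1-\eta}{\eta}(\bar\zeta+z)\Big).$$

Since $y+\bar\zeta+z=x+\zeta+(z-d)$ and $\partial(z-d)=0$, the process $\hat x$ satisfies the equations for $\tilde\xi$ $\mathbb P'$-almost surely. Outside the exceptional event in (2.7), the last bracket belongs to $\prod_tX_t$ by (B3). There we have $\hat x_t\in X_t$ and $\|\hat x_t-y_t\|\le2\eta$ for all $t$.

Fix $\tilde{\mathcal F}_t$-measurable versions of $\hat x_t$ on all of $\Omega$. Let $\tilde x$ agree with $\hat x$ before the first stage at which $\hat x$ violates a constraint. From that stage on, continue by measurable selections, which exist by (B2). Then $\tilde x$ is feasible under $\mathbb P$.

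We have $\mathbb E'\langle\tilde b_t,y_t-x_t\rangle=0$ for all $t$, and hence

$$\mathbb E'\sum_t\langle\tilde b_t,\tilde x_t-x_t\rangle=\mathbb E'\sum_t\langle\tilde b_t,\tilde x_t-y_t\rangle\le2M\eta+2M\delta.$$

The complement of $\Omega'$ contributes at most $4M\delta$ to (2.5). This proves (2.10). Inserting the two values of $\beta$ gives (2.2) and (2.3). ∎

*Remark 2.3 (the assumptions).* The dimensions $m_t$ are unrestricted. Equations that involve only $x_t$ may be placed in $A_{t,0}$ and do not increase $k$. If $M$ grows linearly in $T$, then the filtration term in (2.2) bounds the error of the cost per stage uniformly in $T$. By Step 1 and superposition,

$$H\le\frac2\kappa\sum_t\inf\{\|w\|:A_{t,0}w=h_t(\tilde\xi_t)-h_t(\xi_t)\}.$$

Theorem 2.1 does not contain the result of [7]. That result needs no Slater point, admits unbounded data, and is also Lipschitz for finite $q$.

*Remark 2.4 (scenario reduction).* Suppose that only the costs are random and that a scenario tree $\xi$ satisfies (B1)–(B4). Let $\tilde\xi$ arise by merging nodes, so that $\tilde{\mathcal F}_t\subseteq\mathcal F_t$, and let it satisfy (B1). The other conditions carry over, with $\mathbb Ex^\circ$ as Slater point. If an optimal decision process varies by at most $\delta$ on each merged node, then $D_{\max}\le\delta$, whereas (1.2) may be of order $T\delta$. The whole tolerance for the filtration can thus be used at every stage.

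## 3. Lower bounds.

All constructions use the same kind of perturbation. Let $\varepsilon_3,\dots,\varepsilon_T$ be independent uniform signs, and put $\varepsilon_1=\varepsilon_2=0$. The vector $\tilde\xi_t$ consists of $\varepsilon_t$, the random coefficients of stage $t$, and a final coordinate equal to $0$.

The input $\xi$ is obtained by replacing this final coordinate with $\theta\varepsilon_{t+1}$ for $1<t<T$, where $\theta>0$ is arbitrarily small. As in [7, Example 2.6], a small perturbation thus reveals the next outcome.

Both inputs have finitely many scenarios and produce the same coefficients in (1.1). Moreover, $\tilde{\mathcal F}_t\subseteq\mathcal F_t$ for all $t$, and $\mathcal F_t\subseteq\tilde{\mathcal F}_{t+1}$ for $t<T$. The terms containing $\tilde x$ therefore vanish in all filtration distances.

**THEOREM 3.1.** *Let $\delta_2,\dots,\delta_{T-1}\ge0$ have sum $1$. In each of the following situations there are a program and two inputs, arbitrarily close in $L_\infty$ and with the same coefficients, such that* (B1)–(B3) *hold with $M=\kappa=1$, $v(\tilde\xi)-v(\xi)=1$, and $\Delta_t=\delta_t$ for all $t$ for some pair of solutions:*

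(i) *$q=\infty$, and the technology matrices are random and have one row;*

(ii) *$q=\infty$, and* (B4) *holds with $k=T-2$;*

(iii) *$q=1$, and* (B4) *holds with $k=1$.*

*Proof.* In each case $X_t=\mathbb B_t$ and the right-hand sides vanish, so (B3) holds with $x^\circ=0$. The costs will satisfy (B1) with $M=1$. Hence any feasible process with cost $-1$ is optimal.

(i) Let $x_t=(p_t,w_t)$ with the $\ell_1$-norm. Minimize $-\mathbb Ew_T$ subject to

$$w_2=0,\qquad w_t=w_{t-1}+\varepsilon_tp_{t-1}\quad(t\ge3).$$

Choosing $p_t=0$ verifies (B2). Under $\tilde\xi$ the process $(w_t)_{t\ge2}$ is a martingale, and so $v(\tilde\xi)=0$.

Under $\xi$ take $x_1=0$, $p_T=0$, and $p_t=\delta_t\varepsilon_{t+1}$ for $1<t<T$. Then $w_t=\delta_2+\dots+\delta_{t-1}$. This process is feasible and has cost $-1$. It satisfies $x_t-\mathbb E[x_t|\tilde{\mathcal F}_t]=(\delta_t\varepsilon_{t+1},0)$.

(ii) Let $x_t=(x_{t,i})_{i=2}^{T-1}$ with the $\ell_1$-norm. Minimize $-\mathbb E\sum_i\varepsilon_{i+1}x_{T,i}$ subject to

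$$x_{t,i}=x_{t-1,i}\quad(i<t).$$

Choosing $x_t=x_{t-1}$ verifies (B2). Under $\tilde\xi$ the variable $x_{T,i}=x_{i,i}$ is independent of $\varepsilon_{i+1}$, and so $v(\tilde\xi)=0$.

Under $\xi$ take $x_{t,i}=\delta_i\varepsilon_{i+1}$ for $i\le t$, and $x_{t,i}=0$ otherwise. The cost is $-1$. Only the coordinate $i=t$ differs from its conditional expectation, and it does so by $\delta_t\varepsilon_{t+1}$.

(iii) Let $\nu$ be independent of the signs, with $\mathbb P(\nu=t)=\delta_t$. Include $\mathbf 1_{\{\nu=t\}}$ in both inputs at stage $t$. Let $x_t=(p_t,w_t)$ with the maximum norm. Minimize $-\mathbb E[\varepsilon_{\nu+1}w_{\nu+1}]$ subject to $w_t=p_{t-1}$.

Condition (B2) is clear, and $v(\tilde\xi)=0$ by independence. Under $\xi$ take $x_1=0$, $p_T=0$, and $p_t=\mathbf 1_{\{\nu=t\}}\varepsilon_{t+1}$ for $1<t<T$. The cost is $-1$, and $\|x_t-\mathbb E[x_t|\tilde{\mathcal F}_t]\|=\mathbf 1_{\{\nu=t\}}$. ∎

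*Remark 3.2.* In each of the three situations, a positively homogeneous function of $(\Delta_t)$ that bounds the change of the optimal value must dominate $\sum_t\Delta_t$. The examples have three further consequences.

- Taking $\delta_t=1/k$ in (ii) shows that the constant $C_k$ in (2.2) cannot be smaller than $k$.
- For equal $\delta_t$, the program in (iii) has $\max_t\Delta_t=(T-2)^{-1/q}$ for every finite $q$. The maximum over the stages must therefore be taken before integrating.
- Condition (B3) cannot be dropped. In (ii) with $T=3$, multiplying the variable $x_2$ by a small factor preserves (B1), (B2), (B4), and both optimal values, while $D_{\max}$ becomes arbitrarily small.

We now show that both the square root and the logarithm in (2.3) are needed.

**THEOREM 3.3.** *Let $0<\delta\le1$ and $\delta(T-2)\ge16$. There are a program with two variables per stage, in which only the costs are random, and two inputs, arbitrarily close in $L_\infty$, with the following properties. Conditions* (B1)–(B4) *hold with $k=\kappa=1$ and $M=9$, one has $D_b=D_h=0$ and $D_{\rm st}\le2\delta$, and*

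$$v(\tilde\xi)-v(\xi)\ge\frac1{20}\min\Big\{1,\sqrt{\delta\log(\delta(T-2))}\Big\}.$$

*Proof.* Consider a storage with level $s_t$ and trading rate $u_t$, subject to

$$x_t=(u_t,s_t)\in[-1,1]^2,\qquad s_t=s_{t-1}+\delta u_t\quad(t\ge2).$$

With the maximum norm, (B2)–(B4) hold for $k=\kappa=1$ and $x^\circ=0$, and $[(u,s)]_t=|s|$. For any process feasible under $\xi$, the level $s_{t-1}$ is $\tilde{\mathcal F}_t$-measurable. Hence $|s_t-\mathbb E[s_t|\tilde{\mathcal F}_t]|\le2\delta$, which gives $D_{\rm st}\le2\delta$.

The price is a geometric random walk reflected at a small level. Put

$$a=\frac1{\delta(T-2)}\le\frac1{16},\qquad J=\log\frac1a,\qquad\sigma=\min\{1,\sqrt{\delta J}\}.$$

Starting from $\pi_2=a$, define

$$\pi_{t+1}=\max\{a,\pi_t(1+\sigma\varepsilon_{t+1})\},\qquad p_{t+1}=\pi_{t+1}-\pi_t(1+\sigma\varepsilon_{t+1})\in[0,a].$$

Let

$$U_t=\sum_{i=3}^tp_i,\qquad W_t=\delta\sum_{i=2}^{t-1}\pi_i,$$

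and let $\tau$ be the first $t\ge2$ with $\max\{\pi_t,U_t,W_t\}\ge1$. Since $W_T\ge\delta(T-2)a=1$, we have $3\le\tau\le T$. Each of $\pi_\tau$, $U_\tau$, and $W_\tau$ is at most $2$.

We take the total cost to be

$$as_2+\sum_{t=3}^{\tau}\big(\delta(\pi_t-p_t)u_t+p_ts_t\big)-\pi_\tau s_\tau.$$

The coefficients of $x_t$ are functions of $\varepsilon_3,\dots,\varepsilon_t$. The sum of the absolute values of all coefficients is at most

$$a+(W_\tau+\delta\pi_\tau)+U_\tau+\pi_\tau\le9,$$

so (B1) holds. For feasible decisions,

$$\pi_ts_t-\pi_{t-1}s_{t-1}=\delta(\pi_t-p_t)u_t+p_ts_t+\sigma\pi_{t-1}\varepsilon_ts_{t-1}.$$

Summing over $3\le t\le\tau$ shows that the total cost equals

$$-\sigma\sum_{t=2}^{\tau-1}\pi_t\varepsilon_{t+1}s_t.$$

Under $\tilde\xi$ this has mean zero, and so $v(\tilde\xi)=0$. Under $\xi$ the levels $s_1=s_T=0$ and $s_t=\delta\varepsilon_{t+1}/2$, $1<t<T$, are feasible. Therefore

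$$v(\xi)\le-\sigma G/2,\qquad G:=\mathbb EW_\tau.$$

It remains to prove $G\ge1/10$. The function $\varphi(\pi)=\pi\log(\pi/a)-\pi+a$ is nonnegative on $[0,\infty)$ and vanishes at $a$. Hence the reflection does not increase it. Using $\log(1+u)\le u$ we get

$$\mathbb E[\varphi(\pi_{t+1})|\tilde{\mathcal F}_t]-\varphi(\pi_t)\le\pi_t\,\mathbb E[(1+\sigma\varepsilon_{t+1})\log(1+\sigma\varepsilon_{t+1})]\le\sigma^2\pi_t.$$

Summation up to $\tau$ gives $\mathbb E\varphi(\pi_\tau)\le\sigma^2G/\delta\le JG$.

The conjugate of $\varphi$ is $y\mapsto a(e^y-1)$. Young's inequality with $y=J/2$ yields $J\pi/2\le\varphi(\pi)+\sqrt a$. Thus

$$\mathbb E\pi_\tau\le2G+\frac{2\sqrt a}{J}\le2G+\frac14.$$

Since $\pi_t-U_t$ is a martingale starting at $a$, we also have $\mathbb EU_\tau\le\mathbb E\pi_\tau$. By the definition of $\tau$,

$$1\le\mathbb E[\pi_\tau+U_\tau+W_\tau]\le5G+\frac12,$$

and so $G\ge1/10$. ∎

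*Remark 3.4 (the exact modulus).* Fix $k$, $\kappa$, and $M$. Let $\Gamma_T(\delta)$ be the supremum of $|v(\xi)-v(\tilde\xi)|$ over all $T$-stage programs and pairs of inputs that satisfy (B1)–(B4), $D_b=D_h=0$, and $D_{\rm st}\le\delta$.

For an upper bound, use (2.3) and the trivial estimate $2M$. For a lower bound, apply Theorem 3.3 with $\delta/2$ and multiply the costs by $M/9$. For all sufficiently large $T$ this gives

$$\Gamma_T(\delta)\asymp\min\{1,\sqrt{\delta\log T}\}\qquad(T^{-1/2}\le\delta\le1),$$

with constants depending only on $k$, $\kappa$, and $M$. Since $\Gamma_T$ is nondecreasing, $\Gamma_T(\delta_T)$ tends to zero as $T\to\infty$ if and only if $\delta_T\log T$ does.

## 4. Conclusions.

For bounded programs with relatively complete recourse and a uniform Slater point, the accumulation of information errors depends on how the stages are coupled. With nonrandom technology matrices of bounded rank, only the largest error along a scenario matters. With random technology matrices, even of rank one, the sum used in [7] cannot be improved.

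In the first case, nodes of a scenario tree may be merged with a tolerance independent of the horizon, provided that whole decision vectors are compared. If only the states are compared, a tolerance of order $o(1/\log T)$ is necessary and sufficient for the worst-case effect of the filtration to vanish.

Two questions remain open. The best constant $C_k$ in (2.2) is only shown to lie between $k$ and $520k^2\,71^k(k!)^3$. Moreover, we have not determined the order of $\Gamma_T(\delta)$ throughout the range $\delta<T^{-1/2}$.
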